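\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\runin}[1]{\vspace{0.3cm}\noindent{\bf #1~}}
\newcommand{\BBS}{\mathrm{BBS}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Best-Buddies Similarity and Chi-Square - A Short Proof using One Uniform Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Oron, Dekel, Xue, Freeman and Avidan that the expected Best-Buddies Similarity (BBS) of two large samples converges to $\frac12-\frac14\chi^2$, where $\chi^2$ is the Chi-Square distance between their densities. The proof rests on one observation: given the second sample, the probability that a point has a best buddy is a power of an exactly uniform random variable, and the exponent tends to the ratio of the densities. No truncation, tail bound or error estimate is needed. The argument also extends the theorem to arbitrary densities in any dimension, and to sets of unequal size.
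\end{abstract}

\section{Introduction}
Comparing two sets of points is a basic step in template matching and tracking. The \emph{Best-Buddies Similarity (BBS)} \cite{Dekel,Oron} does so by counting the pairs, with one point from each set, that are mutual nearest neighbors. Its main theoretical support is a theorem of Oron \emph{et al.}~\cite{Oron}: for two samples of size $N$ from non-zero Lipschitz densities on an interval, the expected BBS tends to $\frac12-\frac14\chi^2$.

The work in that theorem lies in finding the probability that a given point has a best buddy. In \cite{Oron} this probability is summed over the $N$ possible partners, which gives $N$ times an integral. The integral is restricted to a small window, the densities are replaced by constants, a second-order term is dropped, and the limit of what remains is evaluated. Each of these four steps has its own auxiliary claim, because every error is multiplied by $N$.

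We avoid the factor $N$ by conditioning on the only possible partner, the nearest neighbor. What is left is the mean of a random variable in $[0,1]$, and we compare this variable directly with $U^\theta$, where $U$ is uniform and $\theta$ is the ratio of the densities. The four steps disappear, and the limit is $\int_0^1u^\theta du$.

The contributions of this paper are thus: (a) a complete proof of the theorem that uses only the probability integral transform and dominated convergence, and (b) an extension, by the same argument, to all densities on $\mathbb{R}^d$, all norms, and unequal set sizes.

\section{Related Work}
BBS was introduced by Dekel \emph{et al.}~\cite{Dekel}. The Chi-Square limit and the pointwise limit behind it are due to Oron \emph{et al.}~\cite[Theorem 1 and Lemma 1]{Oron}, and theirs is the only earlier proof we know of. We keep their reduction of the theorem to the pointwise limit and replace the proof of the latter. Oron, Suhanov and Avidan~\cite{Tracking} later showed that BBS is biased when the sets differ in size. Theorem~\ref{thm:general} below quantifies this bias.

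Related limits are classical in two-sample testing. Schilling~\cite{SchillingTest} and Henze~\cite{Henze} studied how often a point and its nearest neighbor in the pooled sample have the same label, and Henze and Penrose~\cite{HP} obtained the integral of Theorem~\ref{thm:general} for minimal spanning trees. Mutual neighbors within a single sample are treated in~\cite{SchillingMutual}. A customary method in this area is to rescale an exact integral and pass to the limit. It can be applied to the integral of~\cite{Oron} as well, but it needs a tail bound on the rescaled integrand. Our argument needs none.

Closest in technique is the work of Devroye \emph{et al.}~\cite{DGLW} on the measure of Voronoi cells, extended to two distributions by Sharpnack~\cite{Sharpnack}. Devroye \emph{et al.} use the fact that the mass of a ball centered at $p$ and passing through a random point is uniform. They compare it with the mass of the equal ball centered at that point, and we use the same two balls. Their random point is a generic one, so they go on to estimate a distribution function near zero, exclude distant points, and integrate by parts. In contrast, our point is the nearest neighbor, and these steps are not required.

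Two further ideas are borrowed. Combining almost sure convergence of the nearest neighbor with bounded convergence goes back to Cover and Hart~\cite{CH}. The identity $E[U^\theta]=1/(1+\theta)$ is the familiar way to compare two variables whose distribution functions are powers of one another, as in the alternatives of Lehmann~\cite{Lehmann}. None of the results in this section is used in our proofs.

\section{Best-Buddies Similarity}
\runin{General Definition:}
Let $P=\{p_i\}_{i=1}^{N_P}$ and $Q=\{q_j\}_{j=1}^{N_Q}$ be sets in $\mathbb{R}^d$. Call $p_i$ and $q_j$ \emph{best buddies} if $q_j$ is the point of $Q$ nearest to $p_i$ and $p_i$ is the point of $P$ nearest to $q_j$. No point has two best buddies, so the definition in~\cite{Oron} reads
\begin{equation}\label{eq:bbs}
\BBS(P,Q)=\frac{\#\{i: p_i\text{ has a best buddy}\}}{\min\{N_P,N_Q\}}.
\end{equation}

\runin{Sampling Model:}
All points are independent. Those of $P$ have law $\mu_P$ with density $f_P$, and those of $Q$ have law $\mu_Q$ with density $f_Q$. Ties between distances have probability zero. We write $B(x,s)$ for the open ball with center $x$ and radius $s$, and
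\[
\chi^2(f_P,f_Q)=\int\frac{(f_P-f_Q)^2}{f_P+f_Q}.
\]
Integrands of this kind are taken to be $0$ where both densities vanish.

\section{Analysis}
We first prove the theorem of~\cite{Oron}, in which $d=1$ and $N_P=N_Q=N$. We then turn to the general case.

\subsection{BBS and Chi-Square}\label{sec:main}
Let $\pi_N(p)$ be the probability that $p_1$ has a best buddy when it is placed at $p$.

\begin{lemma}\label{lem}
If $f_P$ and $f_Q$ are positive and continuous at $p$, then
\[
\lim_{N\to\infty}\pi_N(p)=\frac{f_Q(p)}{f_P(p)+f_Q(p)}.
\]
\end{lemma}

The intuition is that $P$ is $\theta=f_P(p)/f_Q(p)$ times as dense as $Q$ near $p$. Hence, if $Q$ misses a short interval there with probability $U$, then $P$ misses an interval of the same length with probability about $U^\theta$.

\runin{Proof:}
Take $Q$ to be the first $N$ terms of one infinite i.i.d.\ sequence. Let $q$ be the point of $Q$ nearest to $p$, let $r=|p-q|$, and put
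\begin{equation}\label{eq:XU}
\begin{aligned}
X&=\big(1-\mu_P(B(q,r))\big)^{N-1},\\
U&=\big(1-\mu_Q(B(p,r))\big)^{N}.
\end{aligned}
\end{equation}

\emph{(i) $\pi_N(p)=E[X]$.} The point $p$ has a best buddy exactly when the other $N-1$ points of $P$ miss $B(q,r)$. Given $Q$, this has probability $X$.

\emph{(ii) $U$ is uniform on $[0,1]$ for every $N$.} The function $s\mapsto\Pr[r\ge s]=(1-\mu_Q(B(p,s)))^N$ is continuous, and $U$ is its value at $s=r$. This is the probability integral transform.

\emph{(iii) Almost surely, $t=\log X/\log U\to\theta$.} Every neighborhood of $p$ has positive $\mu_Q$-mass, so $r\to0$ almost surely. Both intervals in \eqref{eq:XU} have length $2r$ and shrink to $p$. By continuity their masses are asymptotic to $2rf_P(p)$ and $2rf_Q(p)$, respectively. Now use $\log(1-x)\sim-x$ as $x\to0$.

The map $(u,t)\mapsto u^t$ is uniformly continuous on $[0,1]\times[\theta/2,2\theta]$, so (iii) gives $X-U^\theta=U^t-U^\theta\to0$ almost surely. By (i), bounded convergence and (ii),
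\[
\pi_N(p)=E[U^\theta]+o(1)=\frac1{1+\theta}+o(1),
\]
as required. \hfill$\square$

\vspace{0.3cm}
The theorem now follows by averaging over $p$.

\begin{theorem}[Oron \emph{et al.}~\cite{Oron}]\label{thm:main}
Let $f_P$ and $f_Q$ be densities on $[-M,M]$ that are non-zero and Lipschitz continuous, or merely non-zero and continuous. Then
\[
\begin{aligned}
\lim_{N\to\infty}E[\BBS(P,Q)]&=\int_{-M}^{M}\frac{f_P(p)f_Q(p)}{f_P(p)+f_Q(p)}\,dp\\
&=\frac12-\frac14\chi^2(f_P,f_Q).
\end{aligned}
\]
\end{theorem}

\runin{Proof:}
By \eqref{eq:bbs} and symmetry, $E[\BBS(P,Q)]=\int\pi_Nf_P$. Lemma~\ref{lem} applies at every $p\in(-M,M)$ and $0\le\pi_N\le1$, so dominated convergence gives the first equality. For the second, divide $4f_Pf_Q=(f_P+f_Q)^2-(f_P-f_Q)^2$ by $4(f_P+f_Q)$ and integrate. \hfill$\square$

\subsection{Multi-dimensional Case}
The proof of Lemma~\ref{lem} used only one geometric fact, that $B(p,r)$ and $B(q,r)$ are small sets of equal volume near $p$. It therefore carries over to any norm on $\mathbb{R}^d$. Lebesgue's differentiation theorem can also take the place of continuity.

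\begin{theorem}\label{thm:general}
Let $f_P$ and $f_Q$ be any densities on $\mathbb{R}^d$, and measure distances in any norm. If $N_P,N_Q\to\infty$ and $N_P/N_Q\to\lambda\in(0,\infty)$, then
\[
E[\BBS(P,Q)]\longrightarrow\max\{1,\lambda\}\int_{\mathbb{R}^d}\frac{f_Pf_Q}{\lambda f_P+f_Q}.
\]
For $\lambda=1$ the limit equals $\frac12-\frac14\chi^2(f_P,f_Q)$.
\end{theorem}

The details are in Appendix~\ref{app}. For sets of equal size, the limit is thus at most $\frac12$ in every dimension, with equality exactly when the distributions coincide. For identical distributions and unequal sizes it is $\max\{1,\lambda\}/(1+\lambda)$, which gives the size of the bias observed in~\cite{Tracking}.

\section{Conclusions}
We have proved the Chi-Square limit of BBS by writing the conditional probability of having a best buddy as a power of a uniform variable. The argument does not need the Lipschitz condition, and it extends to arbitrary densities and to every fixed dimension. It does not provide a rate of convergence, nor does it cover dimensions that grow with the size of the sets.

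\appendices
\section{Proof of Theorem~\ref{thm:general}}\label{app}
Let $\pi(p)$ be the probability that $p_1$, placed at $p$, has a best buddy. By \eqref{eq:bbs},
\[
E[\BBS(P,Q)]=\frac{N_P}{\min\{N_P,N_Q\}}\int\pi f_P,
\]
and the factor in front tends to $\max\{1,\lambda\}$. By dominated convergence it suffices to show that
\begin{equation}\label{eq:goal}
\pi(p)\to\frac{f_Q(p)}{\lambda f_P(p)+f_Q(p)}
\end{equation}
for almost every $p$ with $f_P(p)>0$.

Lebesgue's differentiation theorem~\cite[Theorem 3.20]{Folland} states that if $f$ is integrable on $\mathbb{R}^d$, then for almost every $p$ the average of $|f-f(p)|$ over $B(p,s)$ tends to $0$ as $s\to0$. The choice of norm is immaterial, since all norms are equivalent. Fix such a point $p$ for both densities, with $f_P(p)>0$, and let $V$ be the volume of the unit ball. If $\|x-p\|\le s$, then $B(x,s)$ lies in $B(p,2s)$ and has $2^{-d}$ times its volume. Hence, uniformly in such $x$, as $s\to0$,
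\begin{equation}\label{eq:leb}
\begin{aligned}
\mu_P(B(x,s))&=Vs^d\,(f_P(p)+o(1)),\\
\mu_Q(B(x,s))&=Vs^d\,(f_Q(p)+o(1)).
\end{aligned}
\end{equation}

Define $q$, $r$, $X$, $U$ and $t$ as in the proof of Lemma~\ref{lem}, with exponents $N_P-1$ and $N_Q$ in \eqref{eq:XU}. Spheres have Lebesgue measure zero, so (i) and (ii) hold unchanged.

\runin{Case $f_Q(p)>0$:}
By \eqref{eq:leb}, every ball around $p$ has positive $\mu_Q$-mass, so $r\to0$ almost surely. Using \eqref{eq:leb} in place of continuity, (iii) holds with $\theta=\lambda f_P(p)/f_Q(p)$. As before, $\pi(p)\to1/(1+\theta)$, which is \eqref{eq:goal}.

\runin{Case $f_Q(p)=0$:}
We must show that $\pi(p)\to0$. Suppose first that every ball around $p$ has positive $\mu_Q$-mass. Then almost surely $r\to0$, and \eqref{eq:leb} gives $t\to\infty$. For any fixed $K>0$ we therefore have $X\le U^K$ eventually, so the positive part of $X-U^K$ tends to $0$. Bounded convergence gives $\limsup E[X]\le1/(1+K)$, and $K$ is arbitrary.

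Otherwise there is a fixed $s>0$ such that $r\ge s$ almost surely. Then $B(q,r)$ contains $B(x,s)$, where $x=p+(s/r)(q-p)$ satisfies $\|x-p\|=s$. Decreasing $s$ if necessary, \eqref{eq:leb} shows that this ball has $\mu_P$-mass at least $c=Vs^df_P(p)/2>0$. Thus $X\le(1-c)^{N_P-1}\to0$.

This proves \eqref{eq:goal}. The formula for $\lambda=1$ follows from the identity used in Theorem~\ref{thm:main}. \hfill$\square$

\end{document}
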